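# One Stein Identity for the Asymptotics of QLDS under the Low Density Separation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Feofanov, Tiomoko and Virmaux (2023) gave an asymptotic score distribution and classification error for QLDS, a quadratic semi-supervised classifier, on concentrated high-dimensional data. We give a short, self-contained proof of their theorem in corrected form. One Taylor expansion of the normal equations yields an approximate Stein identity, and three test functions then give the mean, the variance and the limit law. No result of random matrix theory and no central limit theorem is imported. A correction is unavoidable, because the printed variance can be negative and concentration alone does not make the score Gaussian. We find the law for the whole class of concentrated data, and we recover the Gaussian law exactly when it holds, together with the error formula.

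## 1. Introduction

A semi-supervised classifier based on low density separation tries to keep its decision boundary away from the unlabeled points (Chapelle and Zien, 2005). The QLDS algorithm of Feofanov, Tiomoko and Virmaux (2023), hereafter FTV, does so with a quadratic objective. Their main result, Theorem 4.4, concerns the regime where dimension and sample size are proportional. It says that the score of an unlabeled point is asymptotically Gaussian, computes its mean and variance, and deduces the classification error.

The published derivation treats the law and the two moments separately. For the law, it invokes a central limit theorem for projections (Klartag, 2007). For the moments, it imports a deterministic equivalent of the resolvent $Q$ and the existence of the associated fixed point. It then derives three more equivalents, for matrices of the forms $X^\top QX$, $QCQ$ and $X^\top QXBX^\top QX$. The last one requires splitting a triple sum into five cases.

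This paper makes two contributions. 1) We replace these steps by a scalar fixed-point argument and one identity for the weight vector (Lemma B.2). The only probabilistic inputs are moment bounds for linear and quadratic forms, and no equivalent of a product of resolvents is needed. 2) We repair the statement. **The theorem is false as printed**, as Section 4.3 shows. Our version keeps the concentration hypothesis, allows all class proportions and signed sample weights, and gives a necessary and sufficient condition for the Gaussian conclusion.

Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 states the theorem and compares it with the printed one, and Section 5 concludes. The complete proof is in Appendices A and B. Appendix C adapts it to general covariances.

## 2. Related Work

**Large Dimensional Analysis of Semi-supervised Learning.** The closest work is FTV. Mai and Couillet (2020) had analyzed the graph-based special case on Gaussian mixtures by leaving one sample out, a method developed for regression by El Karoui et al. (2013). Our rank-one and trace identities are classical (Silverstein and Bai, 1995), and Louart and Couillet (2018) used them for concentrated vectors. Selecting a fixed point by the sign of a derivative is in the spirit of Silverstein and Choi (1995).

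**Non-Gaussian Scores.** The shape of our limit, a projection of the data plus an independent Gaussian, is known in supervised learning. Mai and Liao (2024) obtained it for linear factor mixtures. Yaakoubi et al. (2026) stated it for concentrated data, with the resulting criterion for Gaussianity, while assuming that the estimator has Gaussian fluctuations. Zhang et al. (2026) proved it under a Poincaré inequality, using a Stein kernel and a Hamilton–Jacobi interpolation. Their losses are convex with bounded slope, which excludes both data terms of QLDS.

**Stein's Method.** Removing one summand to obtain an approximate integration by parts is due to Stein (1972). Turning it into a differential equation for a characteristic function is due to Tikhomirov (1980). Chatterjee (2010) applied Stein's method to cavity fields, and Louart (2026) combined it with leave-one-out expansions for M-estimators with convex losses. Our addition is to apply these ideas to vector fields, directly in the normal equations, so that one identity also computes both moments.

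## 3. Framework

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathcal D_v$ is the diagonal matrix with diagonal $v$. For tight sequences of random vectors or laws, $Y_n\simeq Z_n$ means that the difference of their characteristic functions tends to zero pointwise. By Lévy's theorem, they then have the same limit law along any subsequence where either one converges.

**Semi-supervised Setting.** The samples $x_1,\dots,x_n\in\mathbb R^d$ come from classes $\mathcal C_1$ and $\mathcal C_2$. Class $\mathcal C_j$ has $n_{\ell j}$ labeled and $n_{uj}$ unlabeled samples, and at least one sample is unlabeled. Fix $\alpha_\ell,\alpha_u\ge0$ and $\lambda\in\mathbb R$, and put

$$
(A_i,y_i)=\begin{cases}(\alpha_\ell,\,(-1)^j)&\text{if }x_i\in\mathcal C_j\text{ is labeled},\\ (-\alpha_u,\,0)&\text{if }x_i\text{ is unlabeled}.\end{cases}
$$

**QLDS.** In this notation the score function of FTV is

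$$
f(x)=b^\top H^{-1}x,\qquad H=\lambda I+\frac1n\sum_iA_ix_ix_i^\top,\qquad b=\frac1n\sum_iy_ix_i .
$$

The matrix $H$ is the Hessian of the QLDS objective. A point is assigned to $\mathcal C_1$ if its score is below a threshold, and to $\mathcal C_2$ otherwise.

## 4. Theoretical Analysis and Its Application

### 4.1 Assumptions

**Assumption 4.1 (Concentration).** The samples are independent. Those of class $\mathcal C_j$ share a law with mean $\mu_j$ and covariance $I$. There are constants $C,c>0$, independent of $n$, such that $\|\mu_j\|\le C$ and, for $x$ in either class and every 1-Lipschitz $\phi:\mathbb R^d\to\mathbb R$,

$$
\mathbb P\big(|\phi(x)-\operatorname{med}\phi(x)|\ge t\big)\le Ce^{-(t/c)^2}\qquad(t>0).
$$

FTV do not list the bound on the means. It follows from their hypothesis when that is read for the centered mixture with nonvanishing class proportions. Indeed, each class law is then at most a constant times the mixture law, so its unit linear forms have bounded means. We do not need centering.

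**Assumption 4.2 (High-dimensional asymptotics).** As $n\to\infty$, we have $d/n\to c_0\in(0,\infty)$, $n_{\ell j}/n\to c_{\ell j}$ and $n_{uj}/n\to c_{uj}$. We write $c_\ell=c_{\ell1}+c_{\ell2}$ and $c_u=c_{u1}+c_{u2}$.

**Assumption 4.3 (Convexity).** For some $\eta>0$, $\mathbb P(H\succeq2\eta I)\to1$.

FTV define QLDS under the condition $\lambda>\lambda_{\max}$, which means $H\succ0$. Assumption 4.3 is our asymptotic reading of that condition. The margin $\eta$ may be arbitrarily small.

### 4.2 Main results

Let $M=[\mu_1,\mu_2]$.

**Definition 4.4 (Deterministic statistics).** Let $\delta$ be the smallest positive solution of

$$
\delta=\frac{c_0}{\lambda+\kappa_1+\kappa_2},\qquad \kappa_j=\frac{c_{\ell j}\alpha_\ell}{1+\alpha_\ell\delta}-\frac{c_{uj}\alpha_u}{1-\alpha_u\delta}.
$$

Put $q=\delta/c_0$ and

$$
\bar H=q^{-1}I+M\mathcal D_\kappa M^\top,\qquad \bar b=\frac{c_{\ell2}\mu_2-c_{\ell1}\mu_1}{1+\alpha_\ell\delta},\qquad \bar w=\bar H^{-1}\bar b .
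$$

Finally, define

$$
a=\frac{c_\ell\alpha_\ell^2}{(1+\alpha_\ell\delta)^2}+\frac{c_u\alpha_u^2}{(1-\alpha_u\delta)^2},\qquad \beta=c_0q^2a,
$$

$$
R=\sum_{j=1}^2\left[c_{\ell j}\frac{((-1)^j-\alpha_\ell\mu_j^\top\bar w)^2}{(1+\alpha_\ell\delta)^2}+c_{uj}\frac{(\alpha_u\mu_j^\top\bar w)^2}{(1-\alpha_u\delta)^2}\right],\qquad
\tau^2=\frac{c_0q^2R+\beta\|\bar w\|^2}{1-\beta}.
$$

**Theorem 4.5.** *Under Assumptions 4.1–4.3, $\delta$ exists, $\alpha_u\delta<1$, $\beta<1$, and $\|\bar H^{-1}\|$ is bounded for large $n$. Let $x$ be an unlabeled training sample of class $\mathcal C_j$, and let $g\sim\mathcal N(0,1)$ be independent of $x$.*

*(i) The score satisfies*

$$
f(x)\simeq\mathfrak f_j:=\frac{\bar w^\top x+\tau g}{1-\alpha_u\delta}.
$$

*The mean and variance of $\mathfrak f_j$ are*

$$
m_j=\frac{\mu_j^\top\bar w}{1-\alpha_u\delta},\qquad \sigma^2=\frac{\|\bar w\|^2+c_0q^2R}{(1-\alpha_u\delta)^2(1-\beta)} .
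$$

*The two sequences of laws can be coupled so that $f(x)-\mathfrak f_j\to0$ almost surely.*

*(ii) We have $f(x)\simeq\mathcal N(m_j,\sigma^2)$ if and only if*

$$
\bar w^\top(x-\mu_j)\simeq\mathcal N(0,\|\bar w\|^2).\tag{N}
$$

*In that case (i) also holds with $\mathfrak f_j\sim\mathcal N(m_j,\sigma^2)$.*

*(iii) Suppose $c_\ell>0$, and let $\zeta=\zeta_n$ be a deterministic threshold. Then $\mathbb P(f(x)<\zeta)-\mathbb P(\mathfrak f_j<\zeta)\to0$. If $n_{uj}\to\infty$, the fraction of unlabeled samples of $\mathcal C_j$ with score below $\zeta$, minus $\mathbb P(\mathfrak f_j<\zeta)$, tends to zero in probability. Under (N), the error in each class at the threshold $(m_1+m_2)/2$ is asymptotically*

$$
\varepsilon_\star=\frac12\left(1-\operatorname{erf}\frac{m_2-m_1}{2\sqrt2\,\sigma}\right).
$$

FTV specify no joint law across dimensions, so we read their almost sure convergence as the coupling in (i). If $c_\ell=0$, then $m_j=\sigma=0$ and the error formula has no meaning.

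As in FTV, the moments depend on the means only through the $2\times2$ matrix $M^\top M$, because

$$
\bar w=\frac{q}{1+\alpha_\ell\delta}\,M\,(I_2+q\mathcal D_\kappa M^\top M)^{-1}\begin{bmatrix}-c_{\ell1}\\ c_{\ell2}\end{bmatrix}.\tag{1}
$$

The matrix inverted here has determinant $\det(q\bar H)\ne0$. Condition (N) thus concerns a single direction in the span of the means. It holds for Gaussian noise and for noise uniform on the sphere. By Lyapunov's theorem, it also holds for independent coordinates when $\max_j\|\mu_j\|_\infty\to0$.

### 4.3 Application to the published statement

In both counterexamples below, $(\alpha_\ell,\alpha_u,\lambda)=(1,0,1)$, all $c_{\ell j}$ and $c_{uj}$ equal $1/4$, and $c_0<1$.

**The printed constants cannot hold.** Take $M=0$. The formulas of FTV reduce to

$$
\sigma^2=\frac{d_1+d_2}{4},\qquad d_j=-\frac{\delta^2c_0\,n_u}{n(1-c_0\delta^2a_j)},
$$

where their $\delta$ and $a_j$ lie in $(0,1)$. This variance is negative. Their fixed-point equation also omits the factor $c_0$, and so identifies $\delta$ with $q$.

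The printed mean is close to the correct one. If $\kappa_1\kappa_2\neq0$ and $\mathcal M=(\mathcal D_\kappa^{-1}+qM^\top M)^{-1}$, then (1) gives, for general parameters,

$$
m_j=\frac{(-1)^jc_{\ell j}-[-c_{\ell1},c_{\ell2}]\,\mathcal D_\kappa^{-1}\mathcal Me_j}{\kappa_j(1-\alpha_u\delta)(1+\alpha_\ell\delta)}.
$$

This is their expression, apart from $q$ and one sign when $j=2$. Their error formula has $m_1-m_2$ in place of $m_2-m_1$, and it refers to the midpoint threshold. Part (iii) also covers the threshold zero.

**No choice of constants removes (N).** Take $\mu_2=-\mu_1=2e_1$. Let the noise have independent coordinates, the first uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. It is a Lipschitz image of a Gaussian vector, so Assumption 4.1 holds.

Here $\bar w=2e_1/(7+2\delta)$, $\delta\le c_0$, and $\tau^2$ is at most a constant times $c_0$. By (i), the limit score is a uniform variable plus an independent Gaussian. Its characteristic function has zeros, so it is not Gaussian. Since $2>\sqrt3$, the limiting error tends to $0$ as $c_0\to0$. With Gaussian noise and the same means, it tends to $\frac12(1-\operatorname{erf}\sqrt2)>0$. Hence no error formula based only on the first two moments holds throughout Assumption 4.1.

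The projection theorem used by FTV applies to most directions, and $\bar w$ need not be one of them.

## 5. Concluding Remarks

The normal equations of QLDS contain an approximate integration by parts formula for its weight vector. This formula determines the mean, the variance and the law of the scores, and it shows where Gaussianity can fail. Our argument gives no convergence rate. It also does not treat the critical case where the convexity margin vanishes.

## A. Solution of QLDS with One Sample Left Out

We write $Y=O(s_n)$ if $Y/s_n$ is bounded in every $L^p$ with $p<\infty$, and $Y=o(1)$ if $Y\to0$ in every such $L^p$. All estimates are uniform in the sample index and in any deterministic unit vectors involved.

By Hölder's inequality these orders multiply, and an $O(1)$ variable that tends to zero in probability is $o(1)$. In particular, if two $O(1)$ variables agree up to $o(1)$ on an event of probability tending to one, they agree up to $o(1)$ everywhere.

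**Lemma A.1.** *For $x$ in either class and deterministic $v\in\mathbb C^d$, $B\in\mathbb C^{d\times d}$,*

$$
v^\top x=O(\|v\|),\qquad x^\top Bx-\operatorname{tr}B=O(\sqrt n\,\|B\|).\tag{2}
$$

*Moreover, $\|x\|=O(\sqrt n)$ and $\|b\|=O(1)$.*

*Proof.* Integrating the tail bound gives $\phi(x)-\mathbb E\phi(x)=O(1)$ for 1-Lipschitz $\phi$. This proves the first estimate.

For the second, symmetrizing and splitting $B$ reduces us to real $0\preceq B\preceq I$. Let $N=\|B^{1/2}x\|$ and $\nu^2=\mathbb EN^2=\operatorname{tr}B+O(1)$. The function $N$ is 1-Lipschitz, and $|\nu-\mathbb EN|^2\le\operatorname{Var}N$. Hence $N-\nu=O(1)$ and $N^2-\nu^2=O(\sqrt n)$. Taking $B=I$ bounds $\|x\|$.

Finally, $\|\mathbb Eb\|\le C$. Expanding even moments of a sum of independent centered variables shows that each coordinate of $b-\mathbb Eb$ is $O(n^{-1/2})$. Summing the squares bounds $\|b\|$. ∎

By conditioning, (2) also applies to random $v$ and $B$ independent of $x$.

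**Removing a sample preserves convexity.** Let $H_i=H-A_ix_ix_i^\top/n$. Choose, as a function of $H_i$, a unit eigenvector $v_i$ for its smallest eigenvalue. Then

$$
\lambda_{\min}(H)\le\lambda_{\min}(H_i)+|A_i|(v_i^\top x_i)^2/n .
$$

By (2) and Markov's inequality, the last term exceeds $\eta$ with probability $O(n^{-2})$. So the event $\Omega$ on which $H$ and all the $H_i$ are $\succeq\eta I$ has probability tending to one.

**Rank-one identities.** Let $Q=H^{-1}$ on $\Omega$ and $Q=0$ elsewhere. Let $Q_i=H_i^{-1}$ if $H_i\succeq\eta I$, and $Q_i=0$ otherwise. Define

$$
w=Qb,\qquad w_i=Q_i\Big(b-\frac{y_ix_i}n\Big),\qquad \theta_i=1-\frac{A_i}nx_i^\top Qx_i,\qquad r_i=\mathbf 1_\Omega\,(y_i-A_ix_i^\top w).
$$

Then $f(x)=w^\top x$ on $\Omega$, and $(Q_i,w_i)$ is independent of $x_i$. We have $\|Q\|,\|Q_i\|\le1/\eta$, so $\|w\|$, $\|w_i\|$ and $\theta_i$ are $O(1)$.

On $\Omega$, the identity $Q_i-Q=\frac{A_i}nQ_ix_ix_i^\top Q$ gives

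$$
Qx_i=\theta_iQ_ix_i,\qquad \theta_i\Big(1+\frac{A_i}nx_i^\top Q_ix_i\Big)=1,\qquad Q_i-Q=\frac{A_i\theta_i}nQ_ix_ix_i^\top Q_i .\tag{3}
$$

Still on $\Omega$, the normal equations $Hw=b$ give

$$
\lambda w=\frac1n\sum_ir_ix_i,\qquad w=w_i+\frac{r_i}nQ_ix_i,\qquad r_i=\theta_i(y_i-A_ix_i^\top w_i).\tag{4}
$$

The third formula follows by substituting the second into the definition of $r_i$. Thus $r_i=O(1)$. It follows that $\|w-w_i\|$ is $O(n^{-1/2})$ on $\Omega$, and hence $o(1)$ everywhere.

## B. Theoretical Analysis of QLDS

### B.1 The fixed point

**Lemma B.1.** *The number $\delta$ exists, $\alpha_u\delta<1$ and $\beta<1$. With $\bar\theta_i=1/(1+A_i\delta)$,*

$$
\tfrac1n\operatorname{tr}Q=\delta+o(1),\qquad \theta_i=\bar\theta_i+o(1),\qquad\|\bar H^{-1}\|=O(1).
$$

*Proof.* On $\mathcal I=\{s\ge0:\alpha_us<1\}$, the fixed-point equation reads $F(s)=c_0$, where

$$
F(s)=\lambda s+\frac{c_\ell\alpha_\ell s}{1+\alpha_\ell s}-\frac{c_u\alpha_us}{1-\alpha_us}.
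$$

Each term is concave, and $F(0)=0$.

Let $\hat\delta=\frac1n\operatorname{tr}Q\in[0,d/(\eta n)]$. On $\Omega$, the matrix $Q-Q_i$ has rank at most one and bounded norm. Hence (2) and (3) give

$$
\theta_i(1+A_i\hat\delta)=1+o(1).\tag{5}
$$

For an unlabeled sample, $1\le\theta_i\le1+\alpha_u\|x_i\|^2/(\eta n)$, and $\|x_i\|^2/n\to c_0$ in probability. By (5), with probability tending to one, $\hat\delta$ lies in a fixed compact set $J\subset\mathcal I$. On the intersection of this event with $\Omega$,

$$
\frac dn=\frac1n\operatorname{tr}(HQ)=\lambda\hat\delta+\frac1n\sum_i(1-\theta_i)=F(\hat\delta)+o(1).
$$

To identify the root, apply the same argument to $\lambda-\eta$, which also satisfies Assumption 4.3. After enlarging $J$, the number $\hat\delta'=\frac1n\operatorname{tr}(H-\eta I)^{-1}\ge\hat\delta$ lies in $J$ with probability tending to one, and $F(\hat\delta')-\eta\hat\delta'\to c_0$ in probability. By compactness, the set

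$$
\{(s,s')\in J^2:\ s\le s',\ F(s)=c_0,\ F(s')=c_0+\eta s'\}
$$

is nonempty, and the distance from $(\hat\delta,\hat\delta')$ to it tends to zero in probability.

Every pair in this set has $s>0$ and $F(s')>F(s)$. By concavity, $F'>0$ on $[0,s]$, so $s$ is the smallest positive root $\delta$. Therefore $\hat\delta=\delta+o(1)$, and (5) gives the claim on $\theta_i$. Since $0<F'(\delta)=q^{-1}-\delta a=(1-\beta)/q$, we also have $\beta<1$.

It remains to bound $\bar H^{-1}$. Assumption 4.2 gives, in norm,

$$
\lambda I+\frac1n\sum_iA_i\bar\theta_i\,\mathbb E[x_ix_i^\top]=\bar H+o(1),\qquad \frac1n\sum_i\bar\theta_iy_i\,\mathbb Ex_i=\bar b+o(1).\tag{6}
$$

For a deterministic unit vector $v$, we have on $\Omega$

$$
1=v^\top HQv=\lambda v^\top Qv+\frac1n\sum_iA_i\theta_i\,(v^\top x_i)(x_i^\top Q_iv).
$$

Every factor in the sum is $O(1)$. Replace $\theta_i$ by $\bar\theta_i$ and take expectations, integrating over $x_i$ first. Then replace $Q_i$ by $Q$; by (2) and (3), this changes a bilinear form in bounded deterministic vectors by $o(1)$. We obtain $1=(\bar Hv)^\top\mathbb E[Q]\,v+o(1)$, so $\|\bar Hv\|\ge\eta-o(1)$ uniformly in $v$. ∎

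In particular, $\|\bar w\|$ and $\tau$ are bounded.

### B.2 The Stein identity

Let $z=w-\bar w$. For $v\in\mathbb R^d$, define

$$
\rho_i(v)=\bar\theta_i^2\,\mathbb E(y_i-A_ix_i^\top v)^2=\bar\theta_i^2\big[(y_i-A_iv^\top\mathbb Ex_i)^2+A_i^2\|v\|^2\big],\qquad \rho=\frac1n\sum_i\rho_i .
$$

These are deterministic quadratic functions of $v$.

**Lemma B.2.** *Let $G:\mathbb R^d\to\mathbb C^d$ be a deterministic $C^1$ map. Suppose that $\|G(0)\|$, the norm of the Jacobian $DG$, and the Lipschitz constant of $DG$ in operator norm are at most a fixed $K$. Then, uniformly over such maps,*

$$
\mathbb E\big[z^\top G(z)\big]=q\,\mathbb E\Big[\rho(w)\,\tfrac1n\operatorname{tr}\big(DG(z)\,Q\big)\Big]+o(1).\tag{7}
$$

*Proof.* The map $\Gamma(v)=\bar H^{-1}G(v-\bar w)$ satisfies the same bounds with another constant. By (4),

$$
\lambda w^\top\Gamma(w)=\frac1n\sum_ir_i\,x_i^\top\Gamma(w),\tag{8}
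$$

where both sides vanish off $\Omega$. Expand $\Gamma$ at $w_i$ using (4). On $\Omega$ the Taylor remainder has norm $O(1/n)$, and $\|x_i\|=O(\sqrt n)$. Therefore

$$
r_i\,x_i^\top\Gamma(w)=r_i\,x_i^\top\Gamma(w_i)+r_i^2\,\tfrac1nx_i^\top D\Gamma(w_i)Q_ix_i+O(n^{-1/2}).
$$

By (2), $x_i^\top\Gamma(w_i)=O(1)$, and the normalized quadratic form equals $\frac1n\operatorname{tr}(D\Gamma(w_i)Q_i)+o(1)$. By (4) and Lemma B.1, $r_i=\bar\theta_i(y_i-A_ix_i^\top w_i)+o(1)$. Substituting and integrating over $x_i$ gives

$$
\mathbb E\big[r_ix_i^\top\Gamma(w)\big]=\mathbb E\Big[\bar\theta_i\big(y_i\mathbb Ex_i-A_i\mathbb E[x_ix_i^\top]w_i\big)^\top\Gamma(w_i)+\rho_i(w_i)\tfrac1n\operatorname{tr}\big(D\Gamma(w_i)Q_i\big)\Big]+o(1).
$$

On the right we may replace $(w_i,Q_i)$ by $(w,Q)$. Indeed, $\|w-w_i\|=o(1)$, and on $\Omega$ the matrix $Q-Q_i$ has rank at most one and bounded norm. Averaging over $i$ and using (6) and (8), we get

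$$
\mathbb E\big[(\bar Hw-\bar b)^\top\Gamma(w)\big]=\mathbb E\Big[\rho(w)\,\tfrac1n\operatorname{tr}\big(\bar H^{-1}DG(z)\,Q\big)\Big]+o(1).
$$

The left side is $\mathbb E[z^\top G(z)]$. On the right, $\bar H^{-1}$ may be replaced by $qI$, since their difference has rank at most two and bounded norm. ∎

We now apply (7) to three maps $G$.

### B.3 First order moment

Take $G(z)=vv^\top z$ for a bounded deterministic vector $v$. The normalized trace in (7) is $O(1/n)$, so $\mathbb E(v^\top z)^2\to0$. Thus $v^\top w=v^\top\bar w+o(1)$.

Using this for $v=\mu_1,\mu_2,\bar w$ gives $\rho(w)=R+a\|\bar w\|^2+a\|z\|^2+o(1)$. Since $q\delta=c_0q^2$, this reads

$$
q\delta\,\rho(w)=(1-\beta)\tau^2+\beta\|z\|^2+o(1).\tag{9}
$$

### B.4 Second order moment

Put $S=\|z\|^2-\tau^2$ and take $G(z)=\tanh(S)\,z$. The derivatives of $\tanh$ decay exponentially, so Lemma B.2 applies. The Jacobian is $\tanh(S)I$ plus a bounded matrix of rank at most one. Hence the normalized trace in (7) is $\delta\tanh S+o(1)$. With (9), the identity becomes

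$$
(1-\beta)\,\mathbb E[S\tanh S]=o(1).
$$

The function $s\tanh s$ is nonnegative and is bounded away from zero outside any neighborhood of $0$. As $\beta<1$, we conclude that $S\to0$ in probability. Therefore

$$
\|z\|^2=\tau^2+o(1),\qquad q\delta\,\rho(w)=\tau^2+o(1).\tag{10}
$$

### B.5 Distribution of the scores

We treat two scores at once, which will also control the empirical error. Let $x,x'$ be independent fresh samples from prescribed classes. Fix $t_1,t_2\in\mathbb R$ and put $\xi=t_1x+t_2x'$. For $t\in[0,1]$, define

$$
\varphi(t)=\mathbb E\,e^{\mathrm i\xi^\top(\bar w+tz)},\qquad G(z)=\mathbb E_\xi\big[e^{\mathrm i\xi^\top(\bar w+tz)}\,\xi\big],
$$

where $\mathbb E_\xi$ integrates over $\xi$ only.

Tested against unit vectors, $G$ and its first two derivatives are bounded by absolute moments of products of at most three linear forms in $\xi$. By (2), Lemma B.2 applies uniformly in $t$. We have $DG(z)=\mathrm it\,\mathbb E_\xi[e^{\mathrm i\xi^\top(\bar w+tz)}\xi\xi^\top]$. By (2) and Lemma B.1,

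$$
\tfrac1n\xi^\top Q\xi=(t_1^2+t_2^2)\,\delta+o(1),
$$

because the cross term $x^\top Qx'$ is $O(\sqrt n)$. Hence (7) and (10) give

$$
\varphi'(t)=\mathrm i\,\mathbb E[z^\top G(z)]=-t\,(t_1^2+t_2^2)\,\tau^2\varphi(t)+o(1).
$$

Integrating, $\varphi(1)=\varphi(0)\,e^{-(t_1^2+t_2^2)\tau^2/2}+o(1)$. With independent standard Gaussians $g,g'$, this says that

$$
(w^\top x,\ w^\top x')\simeq(\bar w^\top x+\tau g,\ \bar w^\top x'+\tau g').\tag{11}
$$

Now let $x_k,x_{k'}$ be distinct unlabeled training samples. Let $\tilde w$ be the vector $w$ computed after both have been independently redrawn. Redrawing one sample changes $w$ by $o(1)$ in norm, since both versions are close to the same leave-one-out vector. So $\tilde w-w_k$ has norm $o(1)$, and it is independent of $x_k$. Since $y_k=0$, formulas (3) and (2) give, on $\Omega$,

$$
f(x_k)=\theta_k\,w_k^\top x_k=\frac{\tilde w^\top x_k}{1-\alpha_u\delta}+o(1).
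$$

The same holds for $k'$. The triple $(\tilde w,x_k,x_{k'})$ has the law of $(w,x,x')$. By (11), the pair $(f(x_k),f(x_{k'}))$ is therefore $\simeq$ a pair of independent variables, each with the law of $\mathfrak f_j$ for its class. For a single score, take $t_2=0$ and redraw only $x_k$.

This proves $f(x)\simeq\mathfrak f_j$. The formulas for $m_j$ and $\sigma^2$ follow from $\operatorname{Cov}(x)=I$ and the definition of $\tau$.

### B.6 Gaussianity and classification error

The characteristic function of $\bar w^\top x+\tau g$ at $t$ is that of $\bar w^\top x$ multiplied by $e^{-\tau^2t^2/2}$. For fixed $t$ this factor is bounded away from zero, which proves the equivalence in (ii).

Suppose $c_\ell>0$. By Cauchy–Schwarz,

$$
((-1)^j-\alpha_\ell\mu_j^\top\bar w)^2+\alpha_\ell^2\|\bar w\|^2\ge\frac1{1+\|\mu_j\|^2},\tag{12}
$$

so $\tau$ is bounded away from zero. Every subsequential limit of the laws in Section B.5 thus has a positive density. Along a convergent subsequence, the one- and two-dimensional distribution functions converge uniformly, and the quantile functions converge at every point of $(0,1)$. By tightness, the corresponding differences between the scores and the variables $\mathfrak f_j$ tend to zero along the full sequence.

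Evaluating the quantile functions at one uniform variable gives the couplings in (i) and (ii). This also works when $c_\ell=0$, since then $\mathfrak f_j=0$.

Finally, put $p=\mathbb P(\mathfrak f_j<\zeta)$. For distinct unlabeled samples of $\mathcal C_j$, we have shown that

$$
\mathbb P(f(x_k)<\zeta)=p+o(1),\qquad \mathbb P\big(f(x_k)<\zeta,\ f(x_{k'})<\zeta\big)=p^2+o(1).
$$

By exchangeability, the fraction of their scores below $\zeta$ has mean $p+o(1)$ and variance at most $1/n_{uj}+o(1)$. Under (N), the Gaussian tail at the midpoint equals $\varepsilon_\star$ for either class. This completes the proof of Theorem 4.5. ∎

## C. General Covariance Matrices

This appendix is not needed for the main theorem. It shows that the method also handles the class covariances considered in the appendix of FTV.

Replace the covariance $I$ in Assumption 4.1 by $\Sigma_j$, with $C^{-1}I\preceq\Sigma_j\preceq CI$, and suppose $c_\ell>0$. Put $\delta_j=\frac1n\mathbb E\operatorname{tr}(\Sigma_jQ)$ and $\bar\theta_i=1/(1+A_i\delta_j)$ for $x_i\in\mathcal C_j$. Define $\bar H$ and $\bar b$ by the left sides of (6), let $\bar w=\bar H^{-1}\bar b$, and set

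$$
T_{jk}=\tfrac1n\operatorname{tr}(\Sigma_j\bar H^{-1}\Sigma_k\bar H^{-1}),\qquad a_k=\frac1n\sum_{x_i\in\mathcal C_k}A_i^2\bar\theta_i^2,\qquad \rho^{(k)}(v)=\frac1n\sum_{x_i\in\mathcal C_k}\bar\theta_i^2\,\mathbb E(y_i-A_ix_i^\top v)^2 .
$$

**Proposition C.1.** *For large $n$ these quantities are well defined, $\delta_j=\frac1n\operatorname{tr}(\Sigma_j\bar H^{-1})+o(1)$, and the linear system*

$$
\tau_j^2=\sum_kT_{jk}\big(\rho^{(k)}(\bar w)+a_k\tau_k^2\big),\qquad j=1,2,
$$

*has a unique solution, which is positive. An unlabeled sample $x\in\mathcal C_j$ satisfies $f(x)\simeq(\bar w^\top x+\tau_jg)/(1-\alpha_u\delta_j)$.*

*Proof.* Appendix A holds with $\operatorname{tr}(\Sigma_jB)$ in place of $\operatorname{tr}B$.

*Traces.* Let $B$ be deterministic with bounded norm, and let $\epsilon=n^{-1/4}$. Changing one sample changes $(H+\mathrm i\epsilon I)^{-1}$ by a matrix of rank at most two and norm at most $2/\epsilon$. A function of $n$ independent variables with coordinatewise differences at most $\Delta$ has variance at most $n\Delta^2$. Hence $\frac1n\operatorname{tr}(B(H+\mathrm i\epsilon I)^{-1})$ has variance $O(n^{-1/2})$. On $\Omega$ it is within $O(\epsilon)$ of the bounded variable $\frac1n\operatorname{tr}(BQ)$, which therefore equals its own mean up to $o(1)$.

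Thus (5) becomes $\theta_i(1+A_i\delta_j)=1+o(1)$. Since $\theta_i=O(1)$, the numbers $\bar\theta_i$ are bounded and $\theta_i=\bar\theta_i+o(1)$. The last computation of Lemma B.1, with two unit vectors, gives $\bar H\,\mathbb EQ=I+o(1)$ in norm. So $\bar H^{-1}$ is bounded, and $\frac1n\operatorname{tr}(BQ)=\frac1n\operatorname{tr}(B\bar H^{-1})+o(1)$.

*Moments.* The proof of Lemma B.2, without its last sentence, gives

$$
\mathbb E[z^\top G(z)]=\sum_k\mathbb E\Big[\rho^{(k)}(w)\,\tfrac1n\operatorname{tr}\big(\Sigma_k\bar H^{-1}DG(z)Q\big)\Big]+o(1).
$$

As in Section B.3, $v^\top z=o(1)$ for bounded deterministic $v$. Hence $\rho^{(k)}(w)=\rho^{(k)}(\bar w)+a_kV_k+o(1)$, where $V_k=z^\top\Sigma_kz$.

Put $h_j=\sum_kT_{jk}\rho^{(k)}(\bar w)$, $P=(T_{jk}a_k)_{j,k}$ and $L=(I_2-P)V-h$. The choice $G(z)=L_je^{-\|z\|^2}\Sigma_jz$ gives $\mathbb E[L_j^2e^{-\|z\|^2}]\to0$, so $L=o(1)$.

The $T_{jk}$ are bounded away from zero because $\Sigma_j\succeq C^{-1}I$ and $\|\bar H\|$ is bounded. By (12), so are the $h_j$. For each large $n$, some realization of $V$ therefore has entries between two fixed positive constants and satisfies $PV\le(1-c')V$ entrywise, with $c'>0$ fixed. Since $P$ has nonnegative entries, $(I_2-P)^{-1}=\sum_{m\ge0}P^m$ exists and is bounded. This solves the system and gives $V_j=\tau_j^2+o(1)$.

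*Distribution.* In Section B.5, take $\xi=t_1x$ with $x$ a fresh sample of $\mathcal C_j$. Then $\frac1n\xi^\top Q\Sigma_k\bar H^{-1}\xi=t_1^2T_{jk}+o(1)$, so $\varphi'(t)=-t\,t_1^2\tau_j^2\varphi(t)+o(1)$. The integration and the passage to a training sample are unchanged. ∎
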